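# The Exact Precision–Recall Frontier of Partially Supervised Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the following question: given $n_1$ positive documents and $n_2$ unlabeled documents, which combinations of precision and recall can a learner guarantee? Liu, Lee, Yu and Li (2002) proved that $O(\frac d\epsilon\ln\frac1\epsilon)$ documents of each kind give error $\epsilon$ when the target lies in a class of VC-dimension $d$. We answer the question asymptotically for every class of finite VC-dimension. If false negatives may have probability $n_1^{-b+o(1)}$, we determine the best achievable false positive probability, including its leading constant and its dependence on both sample sizes. One end of this frontier gives the exact asymptotic sample complexity. For linear classifiers on $w\ge2$ features and samples of equal size, it is $(\lfloor w/2\rfloor+o(1))\frac1\epsilon\log_2\frac1\epsilon$. Our learner does not know the class prior. It has a finite-sample guarantee that contains the one of Liu et al. up to absolute constants.

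## 1. Introduction

A text classifier is normally trained on examples of both classes. Often, however, a user has only a set $P$ of documents on the topic of interest and a mixed set $M$ with no labels. Liu et al. (2002) named this problem *partially supervised classification*. It is now also called positive-unlabeled learning.

Their main theorem concerns a simple rule: among the functions that accept all of $P$, choose one that accepts the fewest documents of $M$. Suppose the target belongs to a class of VC-dimension $d$, and let $\nu$ be the probability of the positive class. With about $16\frac d\epsilon\ln\frac1\epsilon$ documents of each kind, the rule has recall above $1-\epsilon$ and error below $(10\nu+4)\epsilon$. The theorem does not say how many documents a given class really needs, or whether the rule is the best one. Nor does it say how much precision can be gained by giving up recall.

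In this paper, we answer these three questions. We attach to each class a combinatorial exponent $\kappa(b)$, $0<b\le1$. When the false negative probability is allowed to be $n_1^{-b+o(1)}$, the best false positive probability that can be guaranteed is

$$\frac{(\kappa(b)+o(1))\ln n_1}{n_2\ln(1+n_1/n_2)} .$$

The same expression at $b=1$ is the best total error. Below these values, the worst-case success probability of every learner tends to zero. For linear classifiers on $w\ge2$ features we prove that $\kappa(b)=\lfloor w/2\rfloor-1+b$. Two classes with the same optimal error can have very different frontiers.

The results rest on two ideas.

- Applying the rule of Liu et al. $J$ times, and deleting the rejected documents each time, trades recall for precision at the optimal rate. The rate is governed by the number of unions of $J$ small negative sets.
- Whenever these unions are numerous, the class contains a family of negative sets of bounded size, one of which can be hidden among positive documents. This yields a matching lower bound for each class.

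We treat the noiseless case only. Our classifiers need not belong to the given class, and we make no claim of computational efficiency.

## 2. Related Work

PAC learning from positive and unlabeled examples was introduced in (Denis, 1998). The closest results to ours are Theorem 1 of (Liu et al., 2002) and the bounds of (Mansouri & Ben-David, 2025). The latter paper reproves the upper bound $O((d\ln\frac1\epsilon+\ln\frac1\delta)/\epsilon)$. It shows that $\Omega((d+\ln\frac1\delta)/\epsilon)$ positive examples are needed, and gives a similar bound for unlabeled examples with a parameter called the claw number in place of $d$. A logarithmic gap remains, as it does for one-sided label noise in (Simon, 2012). We determine the coefficient of this logarithm for each class and each level of recall.

Noisy versions of the problem are studied in (Blanchard et al., 2010) and (Coudray et al., 2022), and learning without unlabeled data in (Ben-David et al., 2026). For supervised learning under bounded noise, logarithmic terms are analysed up to constant factors in (Massart & Nédélec, 2006) and (Zhivotovskiy & Hanneke, 2016). These works do not give leading constants or a frontier of the kind obtained here.

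Another line of related work counts the small sets of a set system (Clarkson & Shor, 1989). This *shallow-cell complexity* controls the size of $\epsilon$-nets (Chan et al., 2012; Kupavskii & Zhivotovskiy, 2017). Our complexity measure extends it to unions. Our example for linear classifiers adapts the dyadic boxes of (Pach & Tardos, 2013). Such constructions were applied to unions of halfspaces in (Csikós et al., 2019).

Several tools are borrowed. Repeated extraction of negatives appears as a heuristic in (Yu et al., 2002), and withheld positive "spies" in (Liu et al., 2002). The vote over prefixes and its martingale analysis are from (Aden-Ali et al., 2023). Intersecting two error regions follows (Simon, 2015). The lower bound uses a partition into uniform parts as in (Alon et al., 2007), the tight-set argument of (Edmonds, 1970), a branching argument in the style of (Alon & Krivelevich, 2002), and a second moment calculation for spread families similar to that of (Mossel et al., 2022).

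## 3. Exact Bounds for Partially Supervised Classification

Let $F$ be a class of functions $\mathcal X\to\{0,1\}$ with VC-dimension $1\le d<\infty$. A *problem* is a distribution $D$ on $\mathcal X$ and a target $f^*\in F$ with $\nu=\Pr[f^*(X)=1]>0$. Let $D_+$ be $D$ conditioned on $f^*(X)=1$. The learner receives independent samples $P\sim D_+^{n_1}$ and $M\sim D^{n_2}$. It may be randomized and may output any classifier. We make the usual measurability assumptions on $F$ and on tie-breaking.

Write
$$\mathrm{FP}(f)=\Pr[f(X)=1\wedge f^*(X)=0],\qquad \mathrm{FN}(f)=\Pr[f(X)=0\wedge f^*(X)=1].$$
The error, expected recall and expected precision are
$$\mathrm{err}=\mathrm{FP}+\mathrm{FN},\qquad \mathrm{ER}=1-\frac{\mathrm{FN}}\nu,\qquad \mathrm{EP}=\frac{\nu\,\mathrm{ER}}{\nu\,\mathrm{ER}+\mathrm{FP}}. \tag{1}$$

The sample sizes enter through
$$\lambda=\ln\Big(1+\frac{n_1}{\nu n_2}\Big),\qquad m=n_2\lambda .$$
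To see why, pool $P$ with the roughly $\nu n_2$ positive documents in $M$. A given group of $j$ pooled documents lies entirely in $M$, and so looks negative, with probability about $e^{-\lambda j}$.

We measure complexity by counting the groups that could deceive the learner in this way. A *trace* on $S\subseteq\mathcal X$ is a set $S\cap f^{-1}(0)$ with $f\in F$. Define
$$H(N,k,J)=\frac1J\,\max_{|S|\le N}\ \ln\big|\{\text{unions of at most $J$ traces on $S$, each of size at most $k$}\}\big| .$$
The empty union is included. By Sauer's lemma, the number of traces on $N$ points is at most $(N+1)^d$ and at most $(e+eN/d)^d$. All proofs are in the appendix.

### 3.1 Finite Samples

For a confidence parameter $\delta\in(0,1)$, put
$$\psi(x)=d\ln(e+x/d)+\ln(2/\delta),\qquad L_i=\psi(\psi(n_i)),\qquad R=\frac{\nu L_1}{n_1}+\frac{L_2}{n_2}.$$
Thus $L_i$ grows like $d\ln\ln(n_i/d)+\ln(2/\delta)$. Section 4 defines classifiers $f_J$, for integers $J\ge1$, and $\hat f$. They use a parameter $\eta$, but not $\nu$ or $\delta$.

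**Theorem 1** *There is an absolute constant $C$ with the following property. Let $0<\eta\le1/10$ and $n_1,n_2\ge1/\eta$. Let $N=3n_1/\eta$, $k=C\psi(N)/\eta$ and*
$$\epsilon_J=(1+C\eta)\frac{H(N,k,J)}{m}+\frac{CR}{\eta^2}.$$
*For every problem and every $J$, with probability at least $1-\delta$:*

*(a) $\mathrm{FP}(f_J)\le\epsilon_J$ and $\mathrm{FN}(f_J)\le J\epsilon_J/\eta$;*

*(b) $\mathrm{err}(\hat f)\le\epsilon_1$ and $1-\mathrm{ER}(\hat f)\le\dfrac{C}{\eta^2n_1}\min\{\psi(n_1),\,L_1+d\lambda\}$.*

Take $\eta=1/10$. By inequality (4) in the appendix, part (b) gives error $O(\nu\psi(n_1)/n_1+\psi(n_2)/n_2)$ and recall $1-O(\psi(n_1)/n_1)$. With (1), this recovers all three conclusions of Theorem 1 of Liu et al., up to absolute constants in the sample sizes. When $\lambda$ is bounded, the logarithm in their recall bound also drops to a double logarithm.

### 3.2 The Frontier

The leading term of Theorem 1 cannot be improved for any class. For $0<b\le1$, define
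$$\kappa_n(b)=\frac{H\big(n\ln n,\ \ln^2n,\ \lceil n^{1-b}\rceil\big)}{\ln n}\ \le\ d+o(1).$$
We write $\kappa(b)$ for the limit when it exists. The theorem does not need the limit to exist.

Fix $\nu_0\in(0,1]$, and call a problem *admissible* if $\nu\le\nu_0$. The choice $\nu_0=1$ allows all problems. Let $\lambda_0,m_0$ be the values of $\lambda,m$ at $\nu=\nu_0$. We let $n_1\to\infty$, with $n_2$ varying so that
$$\lambda_0=o(\ln n_1/\ln\ln n_1). \tag{2}$$
This allows every fixed ratio $n_2/n_1$, and it allows $n_2$ to be arbitrarily larger than $n_1$.

**Theorem 2** *Fix $F$, $\nu_0$, $b\in(0,1]$ and $\gamma>0$, and assume (2). If $\nu_0<1$, assume for the lower bounds that some point is labeled $0$ by all of $F$. Let $J=\lceil n_1^{1-b}\rceil$, and let $\eta$ be a small enough constant.*

*(a) With probability tending to $1$, uniformly over admissible problems,*
$$\mathrm{FN}(f_J)\le n_1^{-b+\gamma}\quad\text{and}\quad\mathrm{FP}(f_J)\le(\kappa_{n_1}(b)+\gamma)\frac{\ln n_1}{m_0}.$$

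*(b) For every learner there is a sequence of admissible problems on which, with probability tending to $1$, its output satisfies*
$$\mathrm{FN}>n_1^{-b-\gamma}\quad\text{or}\quad\mathrm{FP}>(\kappa_{n_1}(b)-\gamma)\frac{\ln n_1}{m_0}.$$

*(c) In the sense of (a), $\mathrm{err}(\hat f)\le(\kappa_{n_1}(1)+\gamma)\ln n_1/m_0$. In the sense of (b), every learner has $\mathrm{err}>(\kappa_{n_1}(1)-\gamma)\ln n_1/m_0$.*

To express (c) in terms of sample sizes, suppose $\kappa(1)>0$, fix $\delta\in(0,1)$ and let $\epsilon\to0$. Take $n_i\sim a_i\,\kappa(1)\frac1\epsilon\ln\frac1\epsilon$ with constants $a_1,a_2>0$. Error $\epsilon$ can be guaranteed with confidence $1-\delta$ on all problems if
$$a_2\ln(1+a_1/a_2)>1,$$
and cannot be guaranteed if the left side is below $1$. For $n_1=n_2$, the sample complexity is therefore $(\kappa(1)+o(1))\frac1\epsilon\log_2\frac1\epsilon$.

## 4. The Proposed Technique

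The only optimization we use is the one of Liu et al. Withhold $\lceil\eta n_1\rceil$ documents of $P$ as *spies*, and call the rest $P_0$. Let $q=\lceil\eta n_2\rceil$. Split $M$ into $M_1$ and $M_2$, each of size $q$, and a remainder $M_0=(Z_1,\dots,Z_{n_2-2q})$.

### 4.1 Repeated Covering

The procedure Cover labels a multiset $W$ of unlabeled documents. Ties are broken by a fixed rule that ignores the order of $W$.

```
Cover(W, J)
1. Repeat J times:
2.    among the f in F that accept all of P0, choose one that
      accepts the fewest remaining documents of W;
3.    delete from W the documents that f rejects;
4. Label the deleted documents 0 and the remaining ones 1.
```

### 4.2 Step 1: Finding the Likely Negative Region

To classify a new document, we insert it into the mixed set. For each of the last $q$ indices $t$ of $M_0$, let $h_t(x)$ be the label given to $x$ by Cover$(\{Z_1,\dots,Z_{t-1},x\},J)$. Set $f_J(x)=0$ if at least $\eta q$ of the values $h_t(x)$ are $0$, and $f_J(x)=1$ otherwise. The low threshold keeps the vote from increasing the leading constant of FP.

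### 4.3 Step 2: Removing False Negatives with Spies

This step is used to minimize the total error. Take $J=1$ and let $U=f_1^{-1}(0)$. For $i=1,2$, choose $g_i\in F$ that accepts all of $P$, spies included, and subject to this accepts the fewest documents of $M_i\cap U$. The final classifier is
$$\hat f=f_1\vee(g_1\wedge g_2).$$
Few positive documents fall in $U$, so the small withheld samples suffice for this step.

## 5. Evaluation on Specific Classes

### 5.1 Linear Classifiers

**Theorem 3** *For thresholded affine functions on $\mathbb R^w$, $w\ge2$,*
$$\kappa(b)=\lfloor w/2\rfloor-1+b\qquad(0<b\le1).$$
*The same holds for the subclass that labels the origin $0$.*

The second sentence shows that the lower bounds of Theorem 2 hold for linear classifiers at every $\nu_0$. Since $\kappa$ is continuous, the best false positive probability subject to $\mathrm{FN}\le\beta=n_1^{-b}$, for fixed $0<b<1$, is
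$$(1+o(1))\,\frac{(\lfloor w/2\rfloor-1)\ln n_1+\ln(1/\beta)}{n_2\ln\big(1+n_1/(\nu_0n_2)\big)}.$$

For comparison, take the functions on an infinite domain that have at most $d$ zeros. Their $J$-fold unions are all sets of size at most $dJ$, so $\kappa(b)=db$. With $d=\lfloor w/2\rfloor$, the two classes have the same optimal error. Yet as $b\to0$, the coefficient tends to $0$ for this class and to $d-1$ for linear classifiers.

### 5.2 Comparison with the Original Rule

| Class | $\kappa(b)$ | Liu et al. | Exact |
|---|---|---|---|
| At most $d$ zeros | $db$ | $224\,d$ | $d/\ln2$ |
| Linear, $w$ features | $\lfloor w/2\rfloor-1+b$ | $224\,(w+1)$ | $\lfloor w/2\rfloor/\ln2$ |

*Table 1.* The last two columns give the coefficient of $\frac1\epsilon\ln\frac1\epsilon$ in the sample size $n_1=n_2$ that guarantees error $\epsilon$ for all $\nu$.

A sharper analysis of the original rule could not give Theorem 2. Let $F$ consist of the functions on $\mathbb N$ with exactly one zero, and let $n_1=n_2=n$. Let $D$ be uniform on $s=\lceil n/(0.9\ln n)\rceil$ points, one of which, chosen at random, is negative.

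The number of these points missed by $P$ tends to infinity in probability. Given the data, the negative point is uniform among them. With probability tending to $1$, the rule rejects one of the missed points, and it is the wrong one. Its error is then $2/s\sim1.8\ln n/n$, whereas the optimum is $(1+o(1))\log_2n/n\approx1.44\ln n/n$.

## 6. Conclusions

For every class of finite VC-dimension, we determined the leading term of the optimal error in noiseless partially supervised classification. We also determined how the leading term of the false positive probability trades against the exponent of the false negative probability. Repeated use of one constrained optimization attains the whole frontier. The matching bounds are asymptotic, for a fixed class under condition (2). When $\kappa(b)=0$, they show that the logarithmic term vanishes but do not identify the next term. The noisy case is not addressed.

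## References

Aden-Ali, I., Cherapanamjeri, Y., Shetty, A., & Zhivotovskiy, N. (2023). Optimal PAC bounds without uniform convergence. arXiv:2304.09167.

Alon, N., & Krivelevich, M. (2002). Testing k-colorability. *SIAM J. Discrete Math.*, *15*.

Alon, N., Newman, I., Shen, A., Tardos, G., & Vereshchagin, N. (2007). Partitioning multi-dimensional sets in a small number of "uniform" parts. *European J. Combin.*, *28*.

Ben-David, S., Mansouri, F., Mehrotra, A., & Zampetakis, M. (2026). Surprises in proper positive-only learning. arXiv:2606.28309.

Blanchard, G., Lee, G., & Scott, C. (2010). Semi-supervised novelty detection. *JMLR*, *11*.

Chan, T., Grant, E., Könemann, J., & Sharpe, M. (2012). Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling. *SODA*.

Clarkson, K., & Shor, P. (1989). Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*, *4*.

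Coudray, O., Keribin, C., Massart, P., & Pamphile, P. (2022). Risk bounds for PU learning under Selected At Random assumption. arXiv:2201.06277.

Csikós, M., Mustafa, N., & Kupavskii, A. (2019). Tight lower bounds on the VC-dimension of geometric set systems. *JMLR*, *20*.

Denis, F. (1998). PAC learning from positive statistical queries. *ALT*.

Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. *Combinatorial Structures and Their Applications*.

Haussler, D. (1992). Decision theoretic generalizations of the PAC model for neural net and other learning applications. *Inform. Comput.*, *100*.

Kupavskii, A., & Zhivotovskiy, N. (2017). When are epsilon-nets small? arXiv:1711.10414.

Liu, B., Lee, W. S., Yu, P. S., & Li, X. (2002). Partially supervised classification of text documents. *ICML*.

Mansouri, F., & Ben-David, S. (2025). Learning from positive and unlabeled examples: Finite size sample bounds. arXiv:2507.07354.

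Massart, P., & Nédélec, É. (2006). Risk bounds for statistical learning. *Ann. Statist.*, *34*.

Mossel, E., Niles-Weed, J., Sun, N., & Zadik, I. (2022). A second moment proof of the spread lemma. arXiv preprint.

Pach, J., & Tardos, G. (2013). Tight lower bounds for the size of epsilon-nets. *J. Amer. Math. Soc.*, *26*.

Pajor, A. (1985). *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann.

Simon, H. U. (2012). PAC-learning in the presence of one-sided classification noise. *ISAIM*.

Simon, H. U. (2015). An almost optimal PAC algorithm. *COLT*.

Yu, H., Han, J., & Chang, K. C.-C. (2002). PEBL: Positive example based learning for Web page classification using SVM. *KDD*.

Zhivotovskiy, N., & Hanneke, S. (2016). Localization of VC classes: Beyond local Rademacher complexities. arXiv:1606.00922.

## 7. Appendix

### 7.1 Upper Bounds

Here $C$ denotes absolute constants that may change from line to line. It suffices to obtain failure probability $O(\delta)$, since rescaling $\delta$ changes $\psi$ and $L_i$ by constant factors. Sample points are counted with multiplicity. We use
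$$\psi(x)\ge d+\ln(2/\delta),\qquad \psi(tx)\le\psi(x)+d\ln t\ \ (t\ge1),\qquad \psi(x+y)\le\psi(x)+y. \tag{3}$$

Let $\sigma=\nu/n_1+1/n_2$. From $\ln(1+x)\ge x/(1+x)$ we get $1/m\le\sigma$. From $n_1\le e^\lambda n_2$ we get $\psi(n_1)\le\psi(n_2)+d\lambda$. Sauer's lemma gives $H(N,k,J)\le3\psi(N)\le C\psi(n_1)/\eta$ for $N=3n_1/\eta$. Together these yield
$$H(N,k,J)/m\le C\eta^{-1}\sigma\,\psi(n_i)\qquad(i=1,2). \tag{4}$$

**Lemma 4** (Haussler, 1992) *Let $\mathcal A$ be a class of sets of VC-dimension at most $d$. Let $\#(A)$ count how many of $q$ independent draws from $Q$ fall in $A$. With probability at least $1-\delta$, for all $A\in\mathcal A$,*
$$\#(A)\le3qQ(A)+C\psi(q)\quad\text{and}\quad qQ(A)\le3\#(A)+C\psi(q).$$

**Corollary 5** *For a fixed set $V$, with probability $1-O(\delta)$, for all $A\in\mathcal A$, each of $\#(A\cap V)$ and $qQ(A\cap V)$ is at most six times the other plus $C\psi(qQ(V))$.*

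**Proof.** Let $x=qQ(V)$ and $y=\#(V)$. By the Chernoff bounds, with probability $1-O(\delta)$ either both are $O(\ln(2/\delta))$, or $x/2\le y\le2x$. The first case is trivial. In the second, condition on $y$ and apply Lemma 4 to $Q(\cdot\mid V)$. □

**Lemma 6** *Let $p=|P_0|$, $N=3n_1/\eta$, $k\ge6\psi(N)/\eta$ and $H=H(N,k,J)$. Draw $u\ge1$ further points from $D_+$. Let $K$ be the largest number of them that can be rejected, jointly, by $J$ functions of $F$ that each accept all of $P_0$. Put $\lambda_u=\ln(1+p/u)$. With probability at least $1-4\delta$,*
$$\lambda_uK\le(1+3\eta)(JH+\ln(1/\delta))+2/\eta .$$

**Proof.** Let $u_0=\lceil p/\eta\rceil$, and first suppose $u\le u_0$. Then $p+u\le N$ and $\lambda_u\ge\eta/3$. Generate the points by drawing a list of length $p+u$ and assigning $p$ uniformly random positions to $P_0$. Condition on the list.

Any $j$ given positions avoid $P_0$ with probability at most $e^{-\lambda_uj}$. There are at most $\delta e^{2\psi(N)}$ traces on the list. So, except with probability $\delta$, no trace with more than $k$ points avoids $P_0$. A union bound over the at most $e^{JH}$ unions of the other traces now gives
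$$\Pr[\lambda_uK>JH+\ln(1/\delta)]\le2\delta. \tag{5}$$

Next suppose $u>u_0$, and let
$$x=\max\Big\{\frac2{\eta^2},\ \frac{JH+\ln(1/\delta)}{(1-\eta)\lambda_{u_0}}\Big\}.$$
If $K>xu/u_0$, fix functions attaining $K$ and select $u_0$ of the $u$ points at random. The number of rejected points selected is hypergeometric, with mean above $x$ and variance at most its mean. By Chebyshev's inequality it exceeds $(1-\eta)x$ with probability at least $1/2$. Hence (5), applied to the selected points, gives $\Pr[K>xu/u_0]\le4\delta$.

Outside this event, $\lambda_uK\le px/u_0$. The claim follows from $p/u_0\le\eta$ and $p/u_0\le(1+\eta)\lambda_{u_0}$. □

**Proof.** (Theorem 1)

*Part (a).* Apply Lemma 6 to the positive points of $M_0$, conditionally on their number $u$. With probability $1-\delta$,
$$u\le(1+\eta)\max\{\nu n_2,\ 3\eta^{-2}\ln(1/\delta)\}.$$
If $u=0$ or the second entry is the larger, use $K\le u$. Otherwise $p\ge(1-2\eta)n_1$ and concavity give $\lambda_u\ge\frac{1-2\eta}{1+\eta}\lambda$. In both cases
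$$\frac K{Jn_2}\le(1+C\eta)\frac Hm+\frac{C\sigma\ln(2/\delta)}{\eta^2}. \tag{6}$$

Run Cover on any $W\subseteq M_0$. Suppose round $i$ deletes $y_i$ positive points and leaves $x_i$ negative points. The target is a feasible choice in that round and would delete $x_{i-1}$ points. Hence $y_i+(x_{i-1}-x_i)\ge x_{i-1}$, so $y_i\ge x_i\ge x_J$. Since $\sum y_i\le K$, Cover makes at most $K$ false negatives and at most $K/J$ false positives on $W$.

Fix one of the two types of error, and let $K'$ be its bound, $K$ or $K/J$. Let $\xi_t$ indicate that $h_t$ makes this error on $Z_t$, and let $r_t$ be the probability that $h_t$ makes it on a fresh point. Given $P_0,Z_1,\dots,Z_{t-1}$, the mean of $e^{-\eta\xi_t}$ is at most $\exp(-(1-e^{-\eta})r_t)$. Iterating and using Markov's inequality, with probability $1-\delta$,
$$(1-e^{-\eta})\sum r_t\le\eta\sum\xi_t+\ln(1/\delta).$$

Now condition instead on $P_0$, on the multiset $\{Z_1,\dots,Z_t\}$, and on the later points of $M_0$. This determines $K'$ and all $\xi_s$ with $s>t$. The point $Z_t$ is uniform in the multiset, so $\xi_t$ has conditional mean at most $K'/t$. Iterating in decreasing order of $t$, with probability $1-\delta$,
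$$\eta\sum\xi_t\le(e^\eta-1)\sum K'/t+\ln(1/\delta).$$
Each of the $q$ indices satisfies $t\ge(1-6\eta)n_2$. Therefore
$$\frac1q\sum r_t\le\frac{e^\eta K'}{(1-6\eta)n_2}+\frac{4\ln(1/\delta)}{\eta^2n_2}. \tag{7}$$

A false positive of $f_J$ is shared by more than $(1-\eta)q$ of the $h_t$, and a false negative by at least $\eta q$. Dividing (7) by $1-\eta$ or by $\eta$, and using (6) and $\sigma\ln(2/\delta)\le R$, proves (a).

*Part (b).* Let $T=(f^*)^{-1}(0)$ and $\mu=D(U\setminus T)=\mathrm{FN}(f_1)$. By (4), (6) and (7),
$$\mu\le C\eta^{-3}\sigma\,\psi(n_i)\qquad(i=1,2). \tag{8}$$
Condition on $P_0$ and $M_0$, which determine $U$.

Let $\rho$ be the supremum of $D_+(U\cap f^{-1}(0))$ over the $f\in F$ that accept all spies. Corollary 5 gives $\rho\le C\psi(n_1\mu/\nu)/(\eta n_1)$. We have $n_1\mu/\nu\le n_1$. Since $n_1\sigma/\nu=e^\lambda$, (8) also gives $n_1\mu/\nu\le C\eta^{-3}e^\lambda\psi(n_1)$. By (3),
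$$\rho\le\frac C{\eta^2n_1}\min\{\psi(n_1),\,L_1+d\lambda\}.$$
As $1-\mathrm{ER}(\hat f)\le2\rho$, the recall bound follows. Since $\nu\lambda/n_1\le1/n_2$, we also get $\mathrm{FN}(\hat f)\le2\nu\rho\le CR/\eta^2$.

Comparison with $f^*$ shows that $g_i$ has no more false positives than false negatives on $M_i\cap U$. By Corollary 5 with $V=U\setminus T$, the latter number is at most $6q\nu\rho+C\psi(q\mu)$. By (8) with $i=2$, and (3),
$$\psi(q\mu)\le L_2+d\nu n_2/n_1+Cd\ln(1/\eta)\le CqR/\eta^2.$$
So each $g_i$ has at most $CqR/\eta^2$ false positives on $M_i\cap U$.

Let $V'=U\cap T\cap g_1^{-1}(1)$. Corollary 5 for $M_1$, with $V=U\cap T$, gives
$$qD(V')\le CqR/\eta^2+C\psi(n_2).$$
The set $V'$ is independent of $M_2$. Corollary 5 for $M_2$, with $V=V'$, and (3) give
$$qD(V'\cap g_2^{-1}(1))\le CqR/\eta^2+C\psi(qD(V'))\le CqR/\eta^2+CL_2\le CqR/\eta^2 .$$
Finally, $\mathrm{FP}(\hat f)=\mathrm{FP}(f_1)+D(V'\cap g_2^{-1}(1))$, which proves (b). □

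### 7.2 Lower Bounds

Let $N=n_1\ln n_1$ and $k=\ln^2n_1$. Fix $S$ with $|S|\le N$, and let $\mathcal G$ be the family of traces on $S$ of size at most $k$. All asymptotic estimates are uniform in $S$.

A *face* is a nonempty tuple of distinct points that lie in a common member of $\mathcal G$. Let $E$ be a nonempty set of faces of equal length. For a set $I$ of coordinates, $v_I$ and $E_I$ denote projections. Give the coordinates weights $\alpha_i\ge0$, and write $\alpha(I)=\sum_{i\in I}\alpha_i$. We call $(E,\alpha)$ *$\ell$-spread* if, for $v$ uniform in $E$,
$$\max_y\Pr[v_I=y]\le e^{-\alpha(I)}/\ell$$
for every nonempty set $I$ of coordinates of positive weight.

**Lemma 7** *Fix $j$, and let $\ell\ge1$. The faces of length at most $j$ can be partitioned into $N^{o(1)}$ sets $E$ with the following properties. Each has weights $\alpha$ that make it $\ell$-spread. Its coordinates can be partitioned into blocks $I$ with $|E_I|\le\ell e^{\alpha(I)}N^{o(1)}$.*

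**Proof.** Treat each length separately, and let $E'$ be the set of faces not yet assigned. The *type* of $v\in E'$ records, for every $I$, the number $\lfloor\log_2|\{v'\in E':v'_I=v_I\}|\rfloor$. There are at most $\Theta=(1+j\log_2N)^{2^j}$ types. Remove the set $E$ of faces of the most common type, and repeat. This ends within $1+\Theta j\ln N$ steps.

If the type of $E$ has entry $z$ at $I$, then $2^z|E_I|\le|E'|\le\Theta|E|$. Hence
$$\Pr[v_I=y]\le2^{z+1}/|E|\le2\Theta/|E_I|. \tag{9}$$
So the Shannon entropy $h(I)$ of $v_I$ lies between $\ln|E_I|-\ln(2\Theta)$ and $\ln|E_I|$.

Let $\tau=\ln(2\Theta\ell)$ and $A=\{i:h(\{i\})\ge\tau\}$. Put $\alpha=0$ outside $A$. On $A$, maximize $\alpha(A)$ subject to $\alpha\ge0$ and
$$\alpha(I)\le h(I)-\tau\qquad(\emptyset\ne I\subseteq A).$$
The zero vector is feasible because $h$ is monotone. By (9), every feasible vector makes $E$ $\ell$-spread.

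At the maximum, each $i\in A$ lies in a set whose constraint is tight. By submodularity of $h$, the union of two intersecting tight sets is tight. So the maximal tight sets partition $A$. Take these, and the singletons outside $A$, as the blocks. Each has $h(I)\le\alpha(I)+\tau$, and so $|E_I|\le4\Theta^2\ell e^{\alpha(I)}$. □

**Lemma 8** *Let $a$ be the largest total weight of a set in Lemma 7, with $a=0$ if there are no faces.*

*(i) If $j=d$, then $|\mathcal G|\le e^a\ell^dN^{o(1)}$.*

*(ii) For each $\zeta\in(0,1)$ there is $j=j(d,\zeta)$ such that the following holds for large $N$. If $1\le\ell\le N$ and $J\ge\ell N^{(d+1)\zeta}$, there are at most $e^{J(a+2)}$ unions of at most $J$ members of $\mathcal G$.*

**Proof.** (i) A finite set family shatters at least as many sets as it has members (Pajor, 1985). A nonempty set shattered by $\mathcal G$ is, in any order, a face of length at most $d$. Sum the bound $|E|\le\prod_I|E_I|$, where $I$ runs over the blocks, over the sets $E$.

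(ii) Let $r=\lceil(d+1)/\zeta\rceil$, $t=\lceil(2r+d+1)/\zeta\rceil$ and $j=r^{t+1}$. We may assume $a\le(d+1)\ln N$, since otherwise Sauer's lemma suffices.

For each set $E$, each block $I$ and each $y\in E_I$, call the set of entries of $y$ a *piece*, with cost $\alpha(I)$. Add an empty piece of cost $0$. Every face of length at most $j$ is a union of pieces of total cost at most $a$. For $B\subseteq S$, define
$$\omega(B)=\sum_{\text{pieces }B'\supseteq B}e^{-\mathrm{cost}(B')},\qquad c(B)=\max\{0,\,-\ln\omega(B)\},$$
$$\Gamma(B)=\{x\in S:\ \omega(B\cup\{x\})\ge N^{-\zeta}\omega(B)\}.$$
Then $c(B)$ is at most the cost of any piece containing $B$. Lemma 7 gives $1\le\omega(\emptyset)\le\ell N^{o(1)}\le N^2$. Pieces have at most $j$ points, so $\sum_B\omega(B)\le2^j\omega(\emptyset)$ and $\sum_x\omega(B\cup\{x\})\le j\omega(B)$. In particular, $|\Gamma(B)|\le jN^\zeta$ when $\omega(B)>0$.

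Let $S_0$ be the union of the pieces of cost at most $\zeta\ln N$. Then $|S_0|\le jN^\zeta\omega(\emptyset)\le J$. A face of length at most $j$ that avoids $S_0$ is a union of at most $r$ pieces, of total cost at most $a$.

Call a tuple $(B_1,\dots,B_r)$ of subsets of $S$ *cheap* if $\sum c(B_i)\le a$. We claim that every $G\in\mathcal G$ has a cheap tuple with
$$G\setminus S_0\subseteq\Gamma(B_1)\cup\dots\cup\Gamma(B_r). \tag{10}$$

Suppose not. Grow a tree from the cheap root $(\emptyset,\dots,\emptyset)$. At each cheap node, choose $x\in G\setminus S_0$ outside all the $\Gamma(B_i)$, and create $r$ children by adding $x$ to one of the $B_i$. Nodes that are not cheap are leaves. Each step divides $\prod\omega(B_i)$ by more than $N^\zeta$. This product is at most $N^{2r}$ at the root, and at least $e^{-a}\ge N^{-d-1}$ at a cheap node. So cheap nodes have depth at most $t$, and there are at most $j$ of them.

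The chosen points therefore form a face of length at most $j$ that avoids $S_0$. Write it as a union of pieces $X_1,\dots,X_r$, some possibly empty, of total cost at most $a$. Walk down from the root, always adding the chosen point $x$ to a $B_i$ with $x\in X_i$. Every node reached has $B_i\subseteq X_i$ for all $i$, so it is cheap. The walk never ends, a contradiction. This proves (10).

A *fragment* is a pair $(B,G\cap\Gamma(B))$ with $\omega(B)>0$ and $G\in\mathcal G$. Give it cost $c(B)$. By Sauer's lemma on $\Gamma(B)$,
$$\sum_{\text{fragments}}e^{-c(B)}\le2^j\omega(\emptyset)(jN^\zeta+1)^d\le\ell N^{d\zeta+o(1)}\le J .$$
By (10), a union of at most $J$ members of $\mathcal G$ is determined by its intersection with $S_0$ and a set of fragments of total cost at most $Ja$. The number of such sets of fragments is at most
$$e^{Ja}\prod_{\text{fragments}}\big(1+e^{-c(B)}\big)\le e^{Ja+J}.$$
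Multiplying by $2^{|S_0|}\le e^J$ finishes the proof. □

We note that (2) implies $n_2\to\infty$ and
$$n_1\le m_0e^{\lambda_0}\le n_1^{1+o(1)},\qquad m_0=n_1^{1+o(1)}. \tag{11}$$
Indeed, $1-e^{-\lambda_0}\le\lambda_0\le e^{\lambda_0}-1$ gives $e^{-\lambda_0}n_1/\nu_0\le m_0\le n_1/\nu_0$.

**Lemma 9** *Assume the hypotheses of Theorem 2, and fix $j$ and $\zeta\in(0,1)$. For each $n_1$, let $(E,\alpha)$ be $\ell$-spread, with length at most $j$, total weight $a>\zeta\ln n_1$, and $\ell\ge n_1^\zeta$. Then every learner has admissible problems on which, with probability $1-o(1)$,*
$$\mathrm{FN}\ge\ell\,n_1^{-1-\zeta}\quad\text{or}\quad\mathrm{FP}\ge(1-\zeta)(a-\zeta\ln n_1)/m_0 .$$

**Proof.** Let $A=\{i:\alpha_i\ge(\zeta/j)\ln n_1\}$, so that $\alpha(A)\ge a-\zeta\ln n_1>0$. The spread condition for single coordinates gives $|S|\ge\ell$ and $\alpha_i\le\ln N$. For each $v\in E$, fix $f_v\in F$ whose trace $G_v\in\mathcal G$ contains $v$.

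*The support.* Let $\rho=\ln^{-4}n_1$. Form disjoint sets $V_i$, $i\in A$, by placing each point of $S$ independently in $V_i$ with probability $\rho$ for each $i$, and otherwise in none. Independently choose $x_1$ uniformly from $S$, and delete it from $V=\bigcup V_i$.

Say that $v$ *survives* if $v_i\in V_i$ for all $i\in A$, no other point of $G_v$ is in $V$, and $x_1\notin G_v$. This has probability at least $\rho^j(1-jk\rho)(1-k/|S|)\ge\rho^j/2$. By the Chernoff bound, $\Pr[|V|>2j\rho N]=o(\rho^j)$. So we can fix an outcome in which $|V|\le2j\rho N$ and at least a fraction $\rho^j/4$ of $E$ survives. The uniform distribution $\pi$ on the survivors satisfies
$$\max_y\pi(v_I=y)\le4\rho^{-j}e^{-\alpha(I)}/\ell\qquad(\emptyset\ne I\subseteq A). \tag{12}$$

*The problems.* Draw $v\sim\pi$ and take $f_v$ as the target. Put $\theta_i=(1-\zeta)\alpha_i/m_0$ for $i\in A$. Give mass $\theta_i$ to $v_i$, and mass $\theta_ie^{-\lambda_0}$ to every other point of $V_i$. By (11), the total mass of $V$ is $o(1)$.

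If $\nu_0<1$, give mass $1-\nu_0$ to a point $x_0$ rejected by all of $F$. This point is not $x_1$. It is not in $V$ either, since it would then be the same coordinate of every survivor, contrary to (12). Give the remaining mass to $x_1$. The masses of $x_0$ and $x_1$ do not depend on $v$. The problem is admissible, with $\nu=\nu_0-\sum\theta_i\to\nu_0$.

*The observations.* Replace the samples by independent Poisson counts. Each point $x$ has $u_x$ unlabeled copies, with mean $(1+\zeta/2)n_2D(x)$. If $x$ is positive, it also has $p_x$ labeled copies, with mean $(1+\zeta/2)n_1D(x)/\nu_0$; otherwise $p_x=0$. With probability $1-o(1)$ the totals are at least $n_2$ and $n_1$, and random subsamples then have exactly the original law. So it suffices to treat learners that see these counts.

Let $s_i=(1+\zeta/2)n_2\theta_i$. At a positive point of $V_i$, the means of $(p_x,u_x)$ are $(s_i(1-e^{-\lambda_0}),\,s_ie^{-\lambda_0})$. At $v_i$ they are $(0,s_i)$. Let $Q$ be the product law in which all points of $V$ have counts of the first kind. The counts at $x_0,x_1$ and the learner's randomness keep their laws. The likelihood ratio of problem $v$ to $Q$ is
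$$\prod_{i\in A}\Lambda_{v_i},\qquad\text{where }\Lambda_x=\mathbf 1\{p_x=0\}\,e^{\lambda_0u_x}.$$

We have $\lambda_0s_i\le(1-\zeta/2)\alpha_i$, and $s_i\to\infty$ by (2). By Chebyshev's inequality, the event $\Omega$ that $\Lambda_{v_i}\le e^{\alpha_i}$ for all $i\in A$ has probability $1-o(1)$. For $x\in V_i$, let $\tilde\Lambda_x=\Lambda_x\mathbf 1\{\Lambda_x\le e^{\alpha_i}\}$. Under $Q$ these variables are independent, with mean at most $1$ and second moment at most $e^{\alpha_i}$.

*Short lists miss the negative points.* Let $\hat V$ be the set of points of $V$ that the learner rejects. Replace it by $\emptyset$ if it has more than $t=j+\ell n_1^{-\zeta/2}$ points. Fix $i\in A$, and for $x\in V_i$ put
$$Y_x=\sum_{v:\,v_i=x}\pi(v)\prod_{i'\in A}\tilde\Lambda_{v_{i'}}.$$
Expand the square, and group the pairs $v,v'$ by the set $I\subseteq A$ on which they agree. By (12),
$$\mathbb E_Q\sum_xY_x^2\le\sum_{I:\ i\in I\subseteq A}e^{\alpha(I)}\max_y\pi(v_I=y)\le2^{j+2}\rho^{-j}/\ell .$$
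By a change of measure and the Cauchy–Schwarz inequality,
$$\Pr[v_i\in\hat V,\ \Omega]=\mathbb E_Q\sum_{x\in\hat V\cap V_i}Y_x\le\big(2^{j+2}\rho^{-j}\,t/\ell\big)^{1/2}=o(1).$$

So with probability $1-o(1)$ one of two things happens. The learner may accept every $v_i$, $i\in A$, and then $\mathrm{FP}\ge\sum\theta_i$. Or it rejects more than $t$ points of $V$. At least $\ell n_1^{-\zeta/2}$ of these are positive, each of mass $n_1^{-1+o(1)}$ by (11), and then $\mathrm{FN}\ge\ell n_1^{-1-\zeta}$. This holds on average over $v$, so it holds for some fixed $v$. □

**Proof.** (Theorem 2)

*Upper bounds.* Apply Theorem 1 with $\delta=1/\ln n_1$. Its parameters $N$ and $k$ are eventually below $n_1\ln n_1$ and $\ln^2n_1$, and $H$ is monotone in both. On admissible problems, $m\ge m_0$ and $m_0R\le L_1+\lambda_0L_2$.

Here $L_1=O(\ln\ln n_1)$. If $n_2\le n_1^2$, then $L_2=O(\ln\ln n_1)$, and (2) gives $\lambda_0L_2=o(\ln n_1)$. If $n_2>n_1^2$, then $\lambda_0=O(n_2^{-1/2})$ and $\lambda_0L_2=o(1)$. Hence
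$$\epsilon_J\le\big((1+C\eta)\kappa_{n_1}(b)+o(1)\big)\ln n_1/m_0 .$$
Since $\kappa_{n_1}(b)\le d+o(1)$, this and (11) give (a) and the first half of (c).

*Lower bounds.* Choose $S$ attaining the maximum in $H(N,k,J)$. Let $\zeta$ be small in terms of $d$, $b$ and $\gamma$.

If $b<1$, take $\ell=JN^{-(d+1)\zeta}$, which is at least $n_1^\zeta$. Lemma 8(ii) gives an $\ell$-spread set of total weight $a\ge\kappa_{n_1}(b)\ln n_1-2$. Since $\ell n_1^{-1-\zeta}>n_1^{-b-\gamma}$, Lemma 9 gives (b).

If $b=1$, take $\ell=n_1^{2\zeta}$. Lemma 8(i) gives $a\ge(\kappa_{n_1}(1)-2d\zeta-o(1))\ln n_1$. By Lemma 9, with probability $1-o(1)$ either $\mathrm{FP}>(\kappa_{n_1}(1)-\gamma)\ln n_1/m_0$ or $\mathrm{FN}\ge n_1^{-1+\zeta}$. By (11), the last quantity eventually exceeds every constant multiple of $\ln n_1/m_0$. This gives (b) and the second half of (c).

Lemma 9 does not cover values of $n_1$ with $a\le\zeta\ln n_1$. For these, $\kappa_{n_1}(b)<\gamma$ and the lower bounds are trivial. □

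### 7.3 Linear Classifiers

**Proof.** (Theorem 3) Let $l=\lfloor w/2\rfloor$ and $J=\lceil n^{1-b}\rceil$. For fixed $w$, halfspaces cut $\phi=O(N^lk^{\lceil w/2\rceil})$ subsets of size at most $k$ from $N$ points of $\mathbb R^w$ (Clarkson & Shor, 1989). These have at most $(e+e\phi/J)^J$ unions of at most $J$ sets. Hence $\kappa_n(b)\le l-1+b+o(1)$.

For the lower bound, let $t=\lfloor\log_2(n/\ln n)\rfloor$. Consider the grid of vectors $z=(z_1,\dots,z_l)$ of $t$-bit integers. We use the boxes in this grid that are obtained in one of two ways:

- by fixing all bits of $z_1$;
- by fixing the first $i$ bits of $z_1$ and the first $t-i$ bits of $z_c$, for some $c\ge2$ and $0\le i<t$.

For large $n$, there are at most $l(t+1)2^t\le n\ln n$ boxes, and each $z$ lies in at most $l(t+1)\le\ln^2n$ of them.

Let $r=2l+1$. Represent the box $\prod_c[x_c,y_c]$ by the point $(r^{x_1},r^{-y_1},\dots,r^{x_l},r^{-y_l})$ of $\mathbb R^{2l}\subseteq\mathbb R^w$. The box contains $z$ exactly when
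$$\sum_c\big(r^{-z_c}r^{x_c}+r^{z_c}r^{-y_c}\big)<2l+\tfrac12 .$$
So the boxes containing $z$ form the trace of a linear classifier that labels the origin $0$.

Call $z$ and $z'$ *close* if $z_1=z_1'$, or if for some $c\ge2$ and $0\le i<t$ they agree in the first $i$ bits of coordinate $1$ and the first $t-1-i$ bits of coordinate $c$. Each vector is close to at most a fraction $lt2^{1-t}\le1/(2J)$ of the grid. Choosing vectors one at a time, we find at least $(2^{lt-1}/J)^J$ sets of $J$ vectors, no two of which are close.

Such a set can be recovered from the union of its traces. The boxes of the first kind reveal the first coordinates. Suppose we know $z_1$ and the first $t-1-i$ bits of $z_c$ for a member $z$. Consider the two boxes that fix the first $i$ bits of $z_1$ and extend the known part of $z_c$ by one bit. Every vector in either box is close to $z$. So exactly one of the two boxes is in the union, and it reveals the next bit of $z_c$.

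The unions are therefore distinct, and
$$H(n\ln n,\ln^2n,J)\ge\ln(2^{lt-1}/J)=(l-1+b-o(1))\ln n .$$
□
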